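# The Matching Polygon: Tight In-Place Memory Bounds for Convolutions with Centered Sparsity Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct in-place convolution needs a *gap* of spare memory beyond its larger tensor. Busoye et al. [1] compute this gap for the row-major traversal, which they call Right In-Place (RiP) convolution, and leave open the optimal traversal for anisotropic receptive fields. We study unit-stride, zero-padded layers that preserve the image size. Every pair of channels may have its own arbitrary set of taps, and we minimize over all orders of the output scalars.

When the center taps contain a perfect matching of output to input channels, we determine the optimal gap up to an additive constant that depends only on the tap mask. It is read off the axis intercepts of polygons built from perfect matchings, and it is computable in polynomial time. A straight sweep with one lag per channel attains it, and no traversal beats it by more than a constant. When the channels have no perfect matching at all, the gap is bounded independently of the image size. In the remaining case its leading coefficient is NP-hard to compute, even for $3\times3$ kernels. As an application, pruning $Z$ weights from a dense $k\times k$ layer with $C$ input and output channels, while keeping a center matching, lowers the gap on an $n\times n$ image by at most $Zn/(kC)+O(1)$. This rate is attained.

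## 1. Introduction

On a microcontroller, a convolutional layer can run from on-chip memory only if its activations fit there. In-place execution helps by storing new outputs over inputs that nothing will read again. The price is the gap, which covers the inputs still needed along the boundary between finished and unfinished work.

The gap depends on the traversal. Gural and Murmann [2] proved a herringbone order optimal for dense odd square kernels with valid padding. Busoye et al. [1] solved the row-major order for general layer parameters. For a same-padded $k\times k$ layer with $k=2p+1$, image width $W$ and $C$ channels on both sides, their gap is $(pW+p)C$.

Two questions remain. First, the lower bound of [2] does not cover anisotropic receptive fields, which is the closing problem of [1]. Second, both analyses produce all channels of a pixel together and see only the bounding box of the kernel. Accordingly, [1] treats spatial and channel-wise reuse as separate techniques, and lists pruning among the methods that leave a layer's activation peak unchanged. In a grouped, mixed-kernel or pruned layer, however, different channels can usefully advance to different places.

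**Contributions.** We treat both questions for unit-stride, size-preserving layers with zero padding.

- For every mask whose center taps contain a perfect matching, we give the optimal gap up to a mask-dependent additive constant (Theorem 2). The main step is a lower bound against all traversals.
- For the other masks, we show that the gap is bounded if there is no perfect matching (Theorem 3), and that its leading coefficient is NP-hard if the matching may be off center (Theorem 4).
- We derive the best rate at which pruning can buy memory while keeping a center matching (Corollary 11).

Theorems 2 and 3 answer the question of [1] in this setting, up to an additive constant, for a receptive field of any shape that contains its center. On square images with equal channel counts, the RiP gap is optimal to within a constant for dense square kernels. For other kernels it can be too large by an unbounded factor (Table 1).

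## 2. Related Work

**Spatial in-place convolution.** Besides [1, 2], Blacker et al. [3], Jokic et al. [4] and vMCU [5] compute safe overlaps of the input and output buffers. These three fix the row-major order. TinyEngine [6] reuses memory along the channel axis, for depthwise layers only.

**Schedules and lags.** Sweeping an iteration space by parallel lines goes back to Karp, Miller and Winograd [7]. Choosing lags by linear programming is the retiming idea of Leiserson and Saxe [8], which Darkroom [9] applies to line buffers. Thies et al. [10] optimize storage over affine schedules. Our upper bound combines these ideas. Our lower bound shows that, for the layers of Theorem 2, leaving this class of schedules saves only a constant.

**Isoperimetry on periodic graphs.** Wang [11] solves the vertex-isoperimetric problem on strong products of two paths, which corresponds to one channel and a dense $3\times3$ kernel. Our polygon is the Newton polygon of periodic perfect matchings, familiar from planar dimer models [12]. Chambolle and Kreutz [13] use convex duality to show that finite-range periodic edge-cut energies have polytopal Wulff shapes in the continuum limit. Lemma 8 is a vertex-cut counterpart with bounded error. Section 5.3 adapts the classical row-or-column argument for the pathwidth of a grid.

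In graph terms, Theorem 2 gives the directed vertex separation number of a rectangular piece of any doubly periodic digraph, up to a constant. We know of no earlier formula of this kind.

## 3. The Matching Polygon

### 3.1. Layers and Traversals

Pixels are (row, column) pairs in $\Omega=\{0,\dots,H-1\}\times\{0,\dots,W-1\}$, and all distances are in $\ell_\infty$. A *mask* assigns a finite set $T_{ji}\subset\mathbb Z^2$ of taps to each output channel $j$ and input channel $i$. For $x\in\Omega$, output $(j,x)$ reads input $(i,x+t)$ for every $t\in T_{ji}$ with $x+t\in\Omega$. Padding is not stored. Let $r\ge1$ bound the lengths of the taps, and put $N_{in}=HWC_{in}$ and $N_{out}=HWC_{out}$. Constants, including $O(1)$, depend on the mask but never on $H$ or $W$.

**Definition 1 (Optimal gap).** A traversal is any order of the output scalars. At a given moment, let $U$ be the set of unwritten outputs and $\mathrm{live}(U)$ the set of inputs they read. The *load* is
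$$N_{out}-|U|+|\mathrm{live}(U)|.$$
The workspace of a traversal is the larger of $N_{in}$ and its peak load. The optimal gap $\Delta_{\rm opt}(H,W)$ is the least workspace minus $\max(N_{in},N_{out})$.

This is the liveness accounting of [1, 2], applied to scalars. It ignores addresses, so our lower bounds allow any layout and any data movement. They also allow partial sums kept in the output cells: order the outputs by when they first occupy a cell. They do not cover algorithms that transform or encode the inputs.

A mask is *matchable* if some bijection $\pi$ from output to input channels has $T_{j\pi(j)}\ne\emptyset$ for all $j$. It is *centered* if some bijection has $0\in T_{j\pi(j)}$ for all $j$. Every layer of the form $x+\mathrm{conv}(x)$ is centered, however its convolution is pruned.

For a centered mask, renumber the channels so that $0\in T_{jj}$, and merge input and output $(j,x)$ into one *site*. Draw an arc $(j,x)\to(i,x+t)$ for each $t\in T_{ji}$. The *frontier* $\partial U$ consists of the written sites entered by an arc from an unwritten site. Every unwritten site keeps its own input live, so
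$$\text{load}=N_{out}+|\partial U|.\tag{1}$$

### 3.2. The Optimal Gap

The *channel graph* of a centered mask has an arc $j\to i$ with offset $t$ for each $t\in T_{ji}$. The offset of a walk is the sum of the offsets of its arcs. The strongly connected components are called *blocks*.

A *cover* of a block $B$ is a permutation $\pi$ of $B$ together with taps $t_j\in T_{j\pi(j)}$. Its offset is $\sum_jt_j$. The *matching polygon* $P_B$ is the convex hull of the offsets of all covers, and it contains $0$. For each of the four axis unit vectors $e\in\{\uparrow,\downarrow,\leftarrow,\rightarrow\}$, define the intercept
$$\rho_B(e)=\max\{\lambda\ge0:\lambda e\in P_B\}.$$

Call $B$ *full* if all four intercepts are positive. In that case the offsets of its directed cycles span the plane, and we let $\Lambda_B$ be the lattice they generate. Otherwise put $\Lambda_B=\mathbb Z^2$. Let $m_B=[\mathbb Z^2:\Lambda_B]$.

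**Theorem 2 (Centered masks).** For every centered mask, $\Delta_{\rm opt}(H,W)=\Phi(H,W)+O(1)$, where
$$\Phi(H,W)=\max_B\frac1{m_B}\min\big\{W\rho_B(\uparrow),\;W\rho_B(\downarrow),\;H\rho_B(\leftarrow),\;H\rho_B(\rightarrow)\big\}.\tag{2}$$
The value $\Phi$ is computable in polynomial time.

Sections 4 and 5 prove the two inequalities. The remaining masks are treated in the supplementary material.

**Theorem 3 (Unmatchable masks).** If the mask is not matchable, then $\Delta_{\rm opt}(H,W)=O(1)$. This includes every mask with $C_{in}\ne C_{out}$.

**Theorem 4 (Off-center matchings).** Unless P = NP, no polynomial-time algorithm approximates $\limsup_n\Delta_{\rm opt}(n,n)/n$ within a fixed additive error for all matchable $3\times3$ masks.

Thus no efficiently computable formula extends (2) to all matchable masks, unless P = NP.

## 4. Lagged In-Place Convolution

Fix a block $B$ of a centered mask, and drop the subscript. Sites and arcs are defined over all of $\mathbb Z^2$, although only sites over $\Omega$ are written.

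### 4.1. Sheets and Lags

**Lemma 5 (Sheets).** There are vectors $z_i\in\mathbb Z^2$, all zero if $m=1$, such that $z_j+t-z_i\in\Lambda$ whenever $i,j\in B$ and $t\in T_{ji}$. Hence $B\times\mathbb Z^2$ splits into $m$ *sheets*
$$S_a=\{(i,\,a+z_i+y):i\in B,\ y\in\Lambda\},$$
one per coset $a+\Lambda$, with no arcs between them. If $B$ is full, every sheet is strongly connected.

*Proof.* The first claim is trivial if $m=1$. Otherwise choose a root channel, and let $z_i$ be the offset of a walk from the root to $i$, with $z_{\rm root}=0$. Both $z_j+t$ and $z_i$ are offsets of walks from the root to $i$. Closing both with the same return path shows that their difference lies in $\Lambda$.

*Connectivity.* Let $B$ be full, and let $\Lambda^+$ be the set of nonnegative integer combinations of cycle offsets. The cycle offsets positively span the plane. So for each cycle offset $y$ there is an integer $n\ge1$ with $-ny\in\Lambda^+$. Then $-y=(n-1)y-ny\in\Lambda^+$, and therefore $\Lambda^+=\Lambda$.

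Take a closed walk through all channels of $B$. Any multiset of cycles can be spliced into it, so closed walks at any fixed channel realize every offset in $\Lambda$. The sites of that channel in a sheet are thus mutually reachable. Every other site of the sheet reaches one of them and is reached from one. ∎

The vectors $z_j+t-z_i$ generate $\Lambda$ for a full block, since each cycle offset is a sum of them. Hence $m$ is the gcd of their $2\times2$ determinants. The bipartite perfect matching polytope is integral [14], so each intercept is the value of a linear program with one variable per tap. This proves the complexity claim of Theorem 2.

**Lemma 6 (Lags).** For each direction $e$ there are a vector $\nu\in\mathbb Q^2$, with $\langle\nu,\Lambda\rangle=\mathbb Z$ and $s=\langle\nu,e\rangle>0$, and integers $\alpha_j,\beta_i$ such that
$$\langle\nu,\,z_j+t-z_i\rangle\le\alpha_j+\beta_i\qquad(i,j\in B,\ t\in T_{ji}).\tag{3}$$
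The numbers $d_i=\alpha_i+\beta_i$ are nonnegative and sum to $s\rho(e)$.

*Proof.* The set $P$ is defined by finitely many rational inequalities, even if it is a segment or a point. The ray along $e$ leaves $P$ through one of them. The normal $\nu$ of that inequality satisfies $\langle\nu,e\rangle>0$ and $\max_P\langle\nu,\cdot\rangle=\langle\nu,e\rangle\rho(e)$. Scale it so that $\langle\nu,\Lambda\rangle=\mathbb Z$.

Weight each tap by the left side of (3). The $z_i$ cancel over a cover, so the heaviest cover has weight $s\rho(e)$. Egerváry's theorem [14] states that, for integer weights, the maximum weight of a bipartite perfect matching equals the minimum sum of integer vertex potentials covering every edge weight. This supplies $\alpha$ and $\beta$. The tap $0\in T_{ii}$ gives $d_i\ge0$. ∎

### 4.2. The Sweep

**Theorem 7 (Upper bound).** For every centered mask, $\Delta_{\rm opt}\le\Phi+O(1)$.

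*Proof.* Order the blocks so that arcs between different blocks point forward. Write the blocks in this order, one sheet at a time. The frontier then lies in the current sheet $S_a$.

*Order within a sheet.* Let $e$ attain the minimum in (2) for the current block. By symmetry, suppose $e$ is vertical. Apply Lemma 6 and set
$$\mathrm{key}(j,x)=-\langle\nu,\,x-a-z_j\rangle-\alpha_j\in\mathbb Z.$$
Write the sites in lexicographic order of key, column and channel.

*Liveness.* By (3), a reader of a site $v$ in channel $i$ has key at most $\mathrm{key}(v)+d_i$. Its column is at most $\mathrm{col}(v)+r$. Suppose the last site written has key $\tau$ and column $c$. Then every frontier site $v$ in channel $i$ satisfies, lexicographically,
$$(\tau-d_i,\;c-r)\le(\mathrm{key}(v),\mathrm{col}(v))\le(\tau,c).\tag{4}$$

*Counting.* Choose a basis $\omega,y$ of $\Lambda$ with $\langle\nu,\omega\rangle=0$ and $\langle\nu,y\rangle=1$. Its determinant is $\pm m$, so $\omega=\pm m(-\nu_2,\nu_1)$. Sites with the same channel and key are therefore spaced $ms$ columns apart.

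The range (4) spans $d_i+1$ keys, with column intervals of total length at most $d_iW+r+1$. It contains at most
$$\frac{d_iW+r+1}{ms}+d_i+1$$
sites, and at most $d_iW+r+1$ when $ms=1$. Summing over $i$ gives $W\rho(e)/m+O(1)$. Now apply (1). ∎

### 4.3. Execution

Store each output at the address of its matched input, after copying the old value into a queue for that channel. Drop a queued value when it leaves the range (4). Values leave in the order in which they entered, so the queues are ring buffers of total size $\Phi+O(1)$.

The tensor keeps its address range and layout, up to the renumbering of channels. No transpose or re-alignment is needed. The dot products are unchanged, and the only added data movement is one copy per scalar.

## 5. The Lower Bound

A block that is not full contributes zero to (2). So fix a full block and its sheet $S=S_0$, which contains a site $o$ at pixel $0$. We show that every traversal has a large frontier inside $S$.

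### 5.1. Cutting a Strip

A cover lifts to disjoint walks in $S$, which suggests a flow bound. The difficulty is that these walks may drift out of a horizontal strip, even when the total offset of the cover is horizontal. We join them with connecting paths, and pay for those paths with a weight that tapers toward the edges of the strip.

**Lemma 8 (Strip inequality).** Let $\Sigma$ be the set of sites of $S$ in $\ell$ consecutive rows of $\mathbb Z^2$. Suppose a finite set $X\subset\Sigma$ meets every directed path in $\Sigma$ from the left of column $a$ to the right of column $b$. Then
$$|X|\ge\rho(\rightarrow)\,\ell/m-c_0$$
for a constant $c_0$. The same holds in the other three directions.

*Proof.* Move $a$ and $b$ apart until $X$ lies between them. Let $f$ be the indicator of the sites reachable in $\Sigma\setminus X$ from the left of $a$. On $\Sigma$, we have $f=1$ left of $a$ and $f=0$ right of $b$. Every arc $v\to v'$ in $\Sigma$ satisfies
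$$f(v)-f(v')\le\mathbf 1_X(v').\tag{5}$$

*An identity.* Write $\rho=\rho(\rightarrow)$. The rational point $(0,\rho)\in P$ is the average offset of some $Q$ covers, with repetition allowed. Split these covers into cycles $Z_1,\dots,Z_q$. Each channel is the head of exactly $Q$ of their arcs.

Let $y_k\in\Lambda$ be the sum of the first $k$ cycle offsets, so that $y_0=0$ and $y_q=(0,Q\rho)$. Lift $Z_k$ to a walk in $S$ from a site $p_k+y_{k-1}$ to $p_k+y_k$. For $x\in\Lambda$, put $\delta_k(x)=f(o+x)-f(p_k+x)$. Telescoping gives
$$\begin{aligned}f(o+x)-f(o+x+y_q)={}&\sum_k\big[f(p_k+x+y_{k-1})-f(p_k+x+y_k)\big]\\&+\sum_k\big[\delta_k(x+y_{k-1})-\delta_k(x+y_k)\big].\end{aligned}\tag{6}$$

*The weight.* Using Lemma 5, fix *connecting paths* from $o$ to each $p_k$ and back. Let $n_0$ be their total number of sites, counted with multiplicity. Choose $D\ge1$ so that the lifted cycles, and the connecting paths translated by each of $y_0,\dots,y_q$, lie within distance $D$ of the origin. Put $\varepsilon=Q/(Q+2n_0)$.

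Let $\mathrm{depth}(x)$ be the distance from $x$ to the nearest row outside the strip, and define
$$g(x)=1-(1+\varepsilon)^{-\max(0,\,\mathrm{depth}(x)-D)/D}.$$
If $g(x)>0$, every pixel within distance $D$ of $x$ lies in the strip. Moreover,
$$|g(x)-g(v)|\le\varepsilon\,(1-g(v))\quad\text{whenever }|x-v|\le D.\tag{7}$$
Multiply (6) by $g(x)$ and sum over $x\in\Lambda$. Only finitely many terms are nonzero.

*Left side.* The weight $g$ is constant on each orbit of $x\mapsto x+y_q$. The sum over an orbit telescopes to that constant. The lattice $\Lambda$ has index $m$ and contains $(m,0)$, so any $m$ consecutive rows contain exactly $Q\rho$ orbits. The sum of $1-g$ over the rows of the strip is bounded independently of $\ell$. The left side is therefore at least $Q\rho\ell/m-O(1)$.

*First sum.* By (5), each bracket is at most the number of arcs of the translated lift whose head lies in $X$. For each $v\in X$, exactly $Q$ pairs of an arc and a translation $x$ place the head at $v$. Each such pair has $|x-v|\le D$. By (7), the first sum contributes at most
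$$Q\sum_{v\in X}\big[g(v)+\varepsilon(1-g(v))\big].$$

*Second sum.* After reindexing, it contributes
$$\sum_k\sum_{x\in\Lambda}\delta_k(x)\big[g(x-y_{k-1})-g(x-y_k)\big].$$
In a nonzero term, one of the two weights is positive. The connecting paths between $o+x$ and $p_k+x$ then lie in $\Sigma$. Since $\delta_k(x)\ne0$, inequality (5) shows that one of them contains a site $v\in X$.

This $v$ is within distance $D$ of both $x-y_{k-1}$ and $x-y_k$, so the term is at most $2\varepsilon(1-g(v))$. Each $v$ is charged at most $n_0$ times.

Since $(Q+2n_0)\varepsilon=Q$, the two sums total at most $Q|X|$. Dividing by $Q$ proves the lemma. ∎

### 5.2. Finished and Unfinished Regions

Let $w=m+r$. The *window* of a pixel is the set of sites of $S$ within distance $w$ of it. Up to translation by $\Lambda$ there are finitely many windows. By Lemma 5, there is therefore a constant integer $R\ge w$ such that any site of a window reaches any other by a path staying within distance $R$ of the pixel.

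Fix a moment of a traversal, and ignore a border of the image of width $R$. Color a pixel *white* if its whole window is unwritten, *black* if its whole window is written, and *gray* otherwise. Every gray pixel has a frontier site within distance $R$. Since $m\mathbb Z^2\subset\Lambda$, the windows of side-adjacent pixels share a site. Hence no white pixel is side-adjacent to a black one.

Tile the colored region with $h\times h$ *cells*, discarding incomplete ones. The constant $h\ge8R$ is chosen in Section 5.3. A cell is *dirty* if it has at least $h/4$ gray pixels, and *clean* otherwise. We use three facts.

**(a)** A clean cell has gray-free rows and gray-free columns. Each of them has a single color, and they cross one another, so all have the same color. We give the cell that color. Dirty cells have no color.

**(b)** Two clean cells sharing a side have a gray-free line running through both, so they have the same color.

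**(c)** Any $n$ dirty cells have at least $\eta hn$ frontier sites within distance $R$ of them, where $\eta=1/(4(2R+1)^2)$.

Write
$$\rho_{\rm hor}=\min(\rho(\leftarrow),\rho(\rightarrow))/m,\qquad\rho_{\rm ver}=\min(\rho(\uparrow),\rho(\downarrow))/m.$$

**Lemma 9 (Crossing).** Consider a rectangle of cells that is $\ell$ pixels high. Suppose its leftmost cells are all white and its rightmost cells are all black, or the reverse. Then it contains at least $\rho_{\rm hor}\ell-c_1$ frontier sites at distance more than $R$ from every pixel outside it. The constant $c_1>0$ does not depend on $h$. The transposed statement holds with $\rho_{\rm ver}$.

*Proof.* Suppose white is on the left. Two consecutive leftmost cells contain fewer than $h/2$ gray pixels. So one of their middle $h-4R$ pixel columns is gray-free in both. Join these columns through gray-free rows, or use a single column if the rectangle is one cell high. This gives a white curve from top to bottom that stays within the middle columns. Build a black curve on the right in the same way.

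Let $\Sigma$ be the strip on the rows of the rectangle, less $R$ rows at the top and at the bottom. Take a directed path in $\Sigma$ from the left of the rectangle to its right, and draw it as a polygonal line. It meets both curves. Consider its first meeting with the black curve, and its last meeting with the white curve before that. Between these two points it passes neither left of the white curve's leftmost column nor right of the black curve's rightmost column.

Extend this piece to whole arcs. Its first site lies in the window of a white pixel and is unwritten. Its last site lies in the window of a black pixel and is written. The piece therefore contains a frontier site. Since $r\le R$, all its sites are more than $R$ from the outside of the rectangle.

The frontier sites being counted thus satisfy the hypothesis of Lemma 8. Their number is at least $\rho_{\rm hor}(\ell-2R)-c_0$. The other cases are symmetric. ∎

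### 5.3. The Critical Moment

*Proof of Theorem 2.* By (1) and Theorem 7, it suffices to find, in any traversal, a moment with
$$|\partial U|\ge\min(\rho_{\rm hor}H,\ \rho_{\rm ver}W)-O(1).$$
Choose $h\ge8R$ with $\eta h\ge2c_1$. Then choose an integer $M$ with
$$\eta hM\ge\max(\rho_{\rm hor},\rho_{\rm ver})\,h+c_1.$$
From here on, rows and columns are those of the grid of cells. If there are fewer than $M$ of either, then $\min(H,W)$ is bounded and there is nothing to prove.

All cells begin white and end black. Stop at the first moment when at least $M$ rows, or at least $M$ columns, contain no white cell. By symmetry, suppose that $M$ columns do. Call a row *spent* if it has no white cell. One write affects at most two rows, so at most $M+1$ rows are spent.

*Plain rows.* Call a row *plain* if one end cell is white and the other is black. By (b), consecutive plain rows have white on the same side. By Lemma 9, a maximal run of $n$ plain rows contributes $\rho_{\rm hor}hn-c_1$ frontier sites.

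*Other rows.* A row that is neither plain nor spent contributes $\rho_{\rm hor}h+c_1$. There are three cases.

1. It has no black cell. Then its cells in the $M$ chosen columns are dirty, and (c) gives $\eta hM$.
2. It has a black cell and a dirty end cell. Apply Lemma 9 between any white cell and any black cell. The dirty end cell adds $\eta h\ge2c_1$.
3. It has a black cell and both ends are clean. The ends have the same color. Apply Lemma 9 between the left end and a cell of the other color. By (b), a dirty cell lies further right, and it adds $\eta h\ge2c_1$.

*No double counting.* The rectangles used are disjoint, and every dirty cell used lies outside all of them. Apply (c) to all these dirty cells at once. It counts sites within distance $R$ of them, whereas Lemma 9 counts only sites further away.

*Summing.* Every run except possibly the last is followed by a row that is not plain. Unless that row is spent, its surplus $c_1$ cancels the loss of the run. With $n_1=\lfloor(H-2R)/h\rfloor$ rows in total,
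$$|\partial U|\ge\rho_{\rm hor}h\,(n_1-M-1)-c_1(M+2)=\rho_{\rm hor}H-O(1).\qquad∎$$

## 6. Results

### 6.1. Layer Families

For a centered mask, let $\gamma=\Phi(1,1)$, so that $\Delta_{\rm opt}(n,n)=\gamma n+O(1)$. If all channel pairs share one receptive field $T\ni0$, there is a single block and $P=C\cdot\mathrm{conv}(T)$. When this block is full, $\Lambda$ is generated by $T$. Table 1 evaluates (2) on several families.

**Table 1.** Coefficient of $n$ in the gap, for an $n\times n$ image, $C$ input and output channels, and $k=2p+1\ge3$. The RiP bound is applied to the bounding box of the kernel and is the same in row and column order.

| Mask | Polygon of a block | $m$ | RiP | Optimal $\gamma$ |
|---|---|---|---|---|
| Dense $k\times k$ | $C[-p,p]^2$ | $1$ | $pC$ | $pC$ |
| Center row and center column | rhombus | $1$ | $pC$ | $pC$ |
| Half the filters $1\times k$, half $k\times1$ | $\frac C2[-p,p]^2$ | $1$ | $pC$ | $pC/2$ |
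| Three central diagonals | hexagon | $1$ | $pC$ | $C$ |
| Taps $0,(1,0),(0,1),(-1,-1)$ | triangle | $1$ | $C$ | $C/2$ |
| $g$ groups | $\frac Cg[-p,p]^2$ | $1$ | $pC$ | $pC/g$ |
| Dilation $d$ | $dC[-p,p]^2$ | $d^2$ | $pdC$ | $pC/d$ |

The cross-shaped kernel keeps only $2k-1$ of its $k^2$ taps and saves nothing at leading order. The diagonal kernel keeps more taps, yet an oblique sweep saves a factor $p$. The cost is set by where the polygon meets the axes, which can be far smaller than its extent.

### 6.2. Mixed Kernels at Finite Size

The constant in Theorem 2 is not optimized, and on small images it may exceed the leading term. For layers that mix $1\times1$ and $3\times3$ kernels, as HetConv does [15], a direct argument gives small explicit constants.

**Theorem 10 (Mixed kernels).** Let $C_{in}=C_{out}=C$, and let every $T_{ji}$ be either $\{0\}$ or $\{-1,0,1\}^2$. Let $\mu$ be the size of a maximum matching among the $3\times3$ pairs, and let $n=\min(H,W)$. Then
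$$\mu(n-1)\le\Delta_{\rm opt}\le\mu n+2C.$$

*Proof.* *Upper bound.* There is one block, with $P=\mu[-1,1]^2$ and $m=1$. Use the sweep of Theorem 7 with $\nu=e$, so that $ms=1$. Its frontier is at most $\sum_i(d_in+2)=\mu n+2C$.

*Lower bound.* Extend a maximum matching to a permutation $\pi$. Let $U_j$ be the set of unwritten pixels of output channel $j$, and let $V=\bigcup_jU_j$. Input channel $\pi(j)$ is live throughout $V\supset U_j$. The load minus $N_{out}$ therefore counts, over all $j$, the live pixels of $\pi(j)$ outside $U_j$.

Stop when a pixel row or column first lies outside $V$. At least $n-1$ perpendicular lines then meet both $V$ and its complement. Take one such line and one of the $\mu$ matched channels $j$. If $U_j$ misses the line, any pixel of $V$ on it is counted. Otherwise the line has a pixel outside $U_j$ adjacent to one inside, and that pixel is counted. ∎

For example, take a $56\times56\times64$ tensor and give a quarter of the channel pairs $3\times3$ kernels. The RiP gap is $3{,}648$ scalars. If all filters use the same 16 input channels for these kernels, the optimal gap lies between $880$ and $1{,}024$. If the 16 channels shift cyclically from filter to filter, it is at least $3{,}520$. The two layers have the same number of weights.

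### 6.3. What Pruning Can Buy

**Corollary 11 (Pruning rate).** Delete $Z$ weights from a dense $k\times k$ layer with $C$ input and output channels, where $k=2p+1\ge3$. If the resulting mask is centered, then
$$\gamma\ge pC-\frac Z{kC}.$$
Equality is attainable whenever $Z=zkC$ for an integer $0\le z\le pC$.

*Proof.* We bound $|T_{ji}|+|T_{ij}|$ for each pair of channels.

*Different blocks.* One of the two sets is empty, so the sum is at most $k^2\le2k(p+1)$.

*A block with $m\ge2$.* Each tap set lies in one coset of $\Lambda$, and $\Lambda$ misses an axis unit vector. No two taps of a set are adjacent along that axis. The sum is again at most $2k(p+1)$.

*A block with $m=1$.* Choose $e$ with $\rho(e)\le\gamma$. Apply Lemma 6 and write $\nu/s=e+\theta e^\perp$. By (3), a tap $ue+ce^\perp\in T_{ji}$ satisfies
$$-p\le u\le(\alpha_j+\beta_i)/s-\theta c.$$
Pair line $c$ of $T_{ji}$ with line $-c$ of $T_{ij}$. If both are nonempty, the $\theta$ terms cancel, and together they hold at most $2(p+1)+(d_i+d_j)/s$ taps. Otherwise they hold at most $k$, which is smaller. Hence
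$$|T_{ji}|+|T_{ij}|\le2k(p+1)+k(d_i+d_j)/s.$$

Sum over ordered pairs and halve. Since $\sum_{i\in B}d_i/s\le\gamma$ in each block with $m=1$,
$$k^2C^2-Z\le k(p+1)C^2+kC\gamma,$$
which rearranges to the claim.

*Tightness.* Delete the top $n_j\le p$ kernel rows of filter $j$, where $\sum_jn_j=z$. This removes $zkC$ weights. It leaves one block, with $m=1$ and $P=[z-pC,\,pC]\times[-pC,\,pC]$. Thus $\gamma=pC-z$. ∎

## 7. Conclusion

For unit-stride, size-preserving, zero-padded layers with centered masks, the optimal in-place gap is determined, up to a constant, by four intercepts and one lattice index per block. A straight sweep with per-channel lags attains it. Curved fronts, several fronts and arbitrary interleavings of the channels save no more than a further constant.

These results concern the gap, which is of lower order than the tensor itself, and we have not measured the sweep on hardware. It remains open how the additive constant must grow with the number of channels, and what replaces (2) for three-dimensional convolution.

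## References

[1] O. M. Busoye, T. M. Busoye, E. Eigbe. Right In-Place (RiP) convolution: A simple, general, and near-optimal strategy for memory-efficient CNN inference. arXiv:2610.00586, 2026.

[2] A. Gural, B. Murmann. Memory-optimal direct convolutions for maximizing classification accuracy in embedded applications. ICML, 2019.

[3] P. Blacker, C. P. Bridges, S. Hadfield. Diagonal memory optimisation for machine learning on micro-controllers. arXiv:2010.01668, 2020.

[4] P. Jokic, S. Emery, L. Benini. Improving memory utilization in convolutional neural network accelerators. arXiv:2007.09963, 2020.

[5] S. Zheng et al. vMCU: Coordinated memory management and kernel optimization for DNN inference on MCUs. MLSys, 2024.

[6] J. Lin et al. MCUNet: Tiny deep learning on IoT devices. NeurIPS, 2020.

[7] R. M. Karp, R. E. Miller, S. Winograd. The organization of computations for uniform recurrence equations. J. ACM 14, 1967.

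[8] C. E. Leiserson, J. B. Saxe. Retiming synchronous circuitry. Algorithmica 6, 1991.

[9] J. Hegarty et al. Darkroom: Compiling high-level image processing code into hardware pipelines. ACM Trans. Graph. 33, 2014.

[10] W. Thies, F. Vivien, J. Sheldon, S. Amarasinghe. A unified framework for schedule and storage optimization. PLDI, 2001.

[11] R. Wang. Discrete isoperimetric inequalities on the strong products of paths. arXiv:2502.12199, 2025.

[12] R. Kenyon, A. Okounkov, S. Sheffield. Dimers and amoebae. Ann. of Math. 163, 2006.

[13] A. Chambolle, L. Kreutz. Crystallinity of the homogenized energy density of periodic lattice systems. arXiv:2106.08111, 2021.

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapters 16–18. Springer, 2003.

[15] P. Singh, V. K. Verma, P. Rai, V. P. Namboodiri. HetConv: Heterogeneous kernel-based convolutions for deep CNNs. CVPR, 2019.

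[16] N. G. Kinnersley. The vertex separation number of a graph equals its path-width. Inform. Process. Lett. 42, 1992.

[17] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. J. Algorithms 18, 1995.

# Supplementary Material

## A. Unmatchable Masks: Proof of Theorem 3

The proof uses the herringbone shells of [2] twice, once in each direction.

*The pixel order.* Sort the pixels by the larger of their two coordinates. Suppose a prefix of $n$ pixels ends in the shell where that coordinate equals $q$. Then $n\ge\min(q,H,W)^2$.

A pixel within distance $r$ of both the prefix and its complement in $\Omega$ lies in one of the shells $q-r,\dots,q+r$. Each of these has at most $2\min(q+r+1,H,W)$ pixels. So there are $O(\sqrt n+1)$ such pixels.

*The channel split.* Choose a set $J$ of output channels that read only a set $I$ of input channels, as follows.

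- If $C_{out}<C_{in}$, take $J=I=\emptyset$.
- If $C_{out}>C_{in}$, take all channels.
- If $C_{out}=C_{in}$, Hall's theorem gives such sets with $|I|<|J|$.

In every case, $|I^c|>|J^c|$ unless $J^c$ is empty, and $|I|<|J|$ unless $J$ is empty. A phase with no output channels is skipped.

*First phase.* Write the channels in $J^c$, pixel by pixel, in the order above. They are the only readers of $I^c$. With $n$ pixels complete, the load is at most
$$N_{in}+|J^c|(n+1)-|I^c|\big(n-O(\sqrt n+1)\big)\le N_{in}+O(1).$$

*Second phase.* Write the channels in $J$ in the reverse pixel order. With $n$ pixels incomplete, the load is at most
$$N_{out}-|J|(n-1)+|I|\big(n+O(\sqrt n+1)\big)\le N_{out}+O(1).\qquad∎$$

## B. Off-Center Matchings: Proof of Theorem 4

Take a graph on $q$ vertices, and write $N[D]$ for the closed neighborhood of a vertex set $D$. We use two published facts.

- The pathwidth $\mathrm{pw}$ is the minimum, over vertex orders, of the maximum of $|N[D]\setminus D|$ over prefixes $D$ [16].
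- Unless P = NP, pathwidth has no polynomial-time approximation with fixed additive error [17].

It therefore suffices to build, in polynomial time, a matchable $3\times3$ mask with
$$(3q+\mathrm{pw}-1)\,n-4q\;\le\;\Delta_{\rm opt}(n,n)\;\le\;(3q+\mathrm{pw}+1)\,n+8q.\tag{8}$$

### B.1. The Mask

Each vertex $v$ has $4q$ *heavy* channels and two further channels $a_v,b_v$, on both the input and the output side.

- A heavy output of $v$ reads all heavy inputs of $v$ at all nine offsets. It also reads input $b_v$ at offset $0$.
- Output $b_v$ reads only input $b_v$, one row below.
- Output $a_v$ reads input $a_v$ one row above. It also reads, at offset $0$, all heavy inputs of every $u\in N[v]$.

The identity is a perfect matching of the channels. Let $F$ be the load minus $N_{out}$. Each channel contributes to $F$ its number of live inputs minus its number of unwritten outputs. In particular, $a_v$ contributes exactly minus the number of its unwritten outputs in the top row.

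### B.2. Upper Bound

First write all outputs $a_v$ below the top row. Then take the vertices in an optimal order. For each vertex $v$:

1. Finish the channels $a_u$ for $u\in N[v]$.
2. Write the heavy outputs of $v$, pixel by pixel, in row-major order.
3. Write the outputs $b_v$ above the bottom row.

Finally write the bottom rows of all the $b_v$. During the first and last stages, $F\le0$.

Let $D$ be the set of vertices before $v$. During the stage of $v$, its heavy channels contribute at most $4q(n+2)$. Each $b_u$ with $u\in D$ contributes $-n$, as does each $a_u$ with $u\notin N[D\cup\{v\}]$. No other contribution is positive. Hence
$$F\le4q(n+2)-n\big(|D|+q-|N[D\cup\{v\}]|\big)\le(3q+\mathrm{pw}+1)\,n+8q.$$

### B.3. Lower Bound

Fix any traversal. At a given moment, let $U_v$ be the set of pixels with an unwritten heavy output of $v$. The heavy inputs of $v$ at one pixel all have the same readers. Let $L_v\supset U_v$ be the set of pixels where they are live, and put $E_v=L_v\setminus U_v$. A row or column that meets both $U_v$ and its complement contains a pixel of $E_v$.

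*Accounting.* The heavy channels of $v$ contribute at least $4q|E_v|$. Channel $b_v$ contributes at least $|U_v\cap\mathrm{top}|-n$, where $\mathrm{top}$ is the top row. An unwritten output $a_v$ at $x$ forces $x\in L_u$ for all $u\in N[v]$. Therefore
$$F\ge4q\sum_v|E_v|-\sum_{x\in\mathrm{top}}\chi(x),\tag{9}$$
where
$$\chi(x)=\#\{v:x\notin U_v\}+\#\{v:x\in L_u\text{ for all }u\in N[v]\}\le2q.$$

*Critical times.* Let $\tau_v$ be the first moment at which a whole row or column lies outside $U_v$. These moments are distinct, and they have three properties.

1. At $\tau_v$, at least $n-1$ perpendicular lines still meet $U_v$, so $|E_v|\ge n-1$.
2. Before $\tau_v$, every column meets $U_v$, so $|\mathrm{top}\setminus U_v|\le|E_v|$.
3. After $\tau_v$, we have $|\mathrm{top}\cap U_v|\le|E_v|$, and hence $|\mathrm{top}\cap L_v|\le2|E_v|$. If some row misses $U_v$, this follows column by column. Otherwise some column misses $U_v$ while every row meets it, so $|E_v|\ge n$.

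*The peak.* Order the vertices by $\tau_v$. Some vertex $v$ has a set $D$ of predecessors with $|N[D]\setminus D|\ge\mathrm{pw}$. Consider the moment $\tau_v$.

By properties 2 and 3, all but $2\sum_{u\ne v}|E_u|$ pixels $x$ of the top row satisfy both $x\notin L_u$ for all $u\in D$ and $x\in U_u$ for all $u\notin D\cup\{v\}$. For these pixels,
$$\chi(x)\le|D|+1+q-|N[D]|\le q+1-\mathrm{pw}.$$
The remaining pixels contribute at most $4q\sum_{u\ne v}|E_u|$ to the sum of $\chi$. By (9) and property 1,
$$F\ge4q(n-1)-n(q+1-\mathrm{pw}),$$
which is the lower bound in (8). ∎
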